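\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\range}{range}

\title{\bf A Short Proof of Event-Triggered Consensus\\
with Monotone Output on Rooted Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the two consensus theorems of Yi,
Zhang, Yang, Wu and Johansson for single integrators with nonlinear output and
exponentially decaying triggering thresholds. Each component of the output
function is assumed to be continuous, nondecreasing, and strictly increasing on
$[-h,h]$. If the digraph has a directed spanning tree, there is no Zeno
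behavior, and the agents converge to the weighted average of their initial
states whenever its components lie in $(-h,h)$. If the digraph is strongly
connected, the endpoints are allowed. After the broadcast outputs are integrated
in time, one maximum principle gives both theorems. The Lipschitz and slope
conditions of the original statements are not needed.
\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Agents that exchange only a nonlinear function of their states may fail to
agree, because different states can produce the same output. For saturated
outputs and continuous communication, Lim and Ahn \cite{lim} used an integral
Lyapunov function to find the initial states that lead to consensus. Wei et al.\
\cite{wei-quant} treated unbounded monotone outputs on digraphs with a spanning
tree, by combining an integral Lyapunov function for the roots with the maximum
and minimum of the states. Maxima and minima are classical tools for consensus
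\cite{moreau,lin}. They are also used in \cite{wei-sign} for the system
$\dot z=f(-Lz)$, in which a sign-preserving nonlinearity acts on the input.

In event-triggered control, an agent broadcasts only when its last message has
become too inaccurate \cite{dimarogonas,seyboth}. One must then control the
sampling error and exclude Zeno behavior, that is, infinitely many broadcasts in
finite time. Yi, Zhang, Yang, Wu and Johansson \cite{yi} did this for nonlinear
outputs, first on strongly connected digraphs and then on digraphs with a
spanning tree. Their first proof uses a positive left null vector of the
Laplacian, an integral Lyapunov function, quadratic estimates and LaSalle's
principle. Their second adds a block triangular form of the Laplacian, spectral
inequalities for the blocks and a composite Lyapunov function, and is written
out for two blocks. We know of no other earlier proof of these theorems.

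In this paper, we prove both theorems by one elementary argument. We write the
deviation of the state from the consensus value as $Lz$, where $z$ integrates
the broadcast outputs. Up to an integrable error, the largest entry of $z$
cannot increase and the smallest cannot decrease. This excludes Zeno behavior,
and it forces every limit point of $z$ to have equal entries. The proof needs no
decomposition of the graph, Perron--Frobenius theory, eigenvalue estimate or
invariance principle. It uses two of the five conditions imposed on the output
function in \cite{yi}, and it relies on no cited result.

The ingredients have precedents. The vector $z$ solves a perturbed form of the
system of \cite{wei-sign}, and the path argument in Lemma~\ref{lem:graph}
appears in the proof of Theorem~7 there. Changes of variables in the opposite
direction, from nonlinear inputs to nonlinear outputs, occur in
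\cite[Section~4]{wei-sign} and \cite[Section~IV]{wei-quant}. Our substitution is
the graph analogue of passing from $u_t=\Delta\phi(u)$ to its dual equation
$v_t=\phi(\Delta v)$ \cite{vazquez}. The estimate in Lemma~\ref{lem:max} is used
for linear consensus with disturbances in \cite[Lemma~2]{shi}, and the short
time window in Lemma~\ref{lem:limit} comes from the usual proof of Barbalat's
lemma \cite{khalil}. Our contribution is the observation that, in the variable
$z$, these devices suffice for the theorems of \cite{yi}, including outputs with
flat parts and the endpoint case.

Section~\ref{sec:prelim} describes the graph and the agents.
Section~\ref{sec:main} contains the theorems and their proofs.
Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion}
concludes.

\medskip\noindent
{\bf Notation}: We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean
norm, and $\one$ for the all-ones vector in $\R^n$. A vector is \emph{constant}
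if it is a multiple of $\one$. The largest and smallest entries of $w$ are
$\max w$ and $\min w$. The $l$-th component of $x_i\in\R^p$ is $x_{i,l}$.

\section{PRELIMINARIES}\label{sec:prelim}

This section proves the facts we need about the Laplacian and introduces the
system.

\subsection{Algebraic Graph Theory}

Let $\mathcal G$ be a digraph on $[n]$ with weights $a_{ij}\ge0$, where
$a_{ii}=0$ and $a_{ij}>0$ means that there is a link from $j$ to $i$. A
\emph{root} is a vertex from which every other vertex can be reached by a
directed path. Thus $\mathcal G$ has a directed spanning tree if it has a root,
and is strongly connected if every vertex is a root. The Laplacian $L$ is given
by
\[
(Lw)_i=\sum_{j=1}^n a_{ij}(w_i-w_j),\qquad w\in\R^n.
\]
In particular, $L\one=0$ and
\begin{equation}\label{eq:sign}
(Lw)_i\ge0\ \text{ if } w_i=\max w,\qquad
(Lw)_i\le0\ \text{ if } w_i=\min w.
\end{equation}
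Call $i$ a \emph{peak} of $w$ if $w_i=\max w$ and $(Lw)_i>0$, and a
\emph{trough} of $w$ if $w_i=\min w$ and $(Lw)_i<0$.

\begin{lemma}\label{lem:graph}
Let $\mathcal G$ have a directed spanning tree.
\begin{itemize}
\item[(i)] Every nonconstant $w\in\R^n$ has a peak or a trough. If $\mathcal G$
is strongly connected, it has both.
\item[(ii)] Exactly one $\xi\in\R^n$ satisfies $\xi^\top L=0$ and
$\xi^\top\one=1$. For every $w\in\R^n$, the vector $w-(\xi^\top w)\one$ lies in
the range of $L$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $r$ be a root. If $w_r<\max w$, follow a path from $r$ to a vertex where
$w$ is maximal. The first maximal vertex on this path receives a link from a
vertex with a smaller value, so it is a peak. Likewise, there is a trough if
$w_r>\min w$. At least one of these two inequalities holds. If $\mathcal G$ is
strongly connected, either one can be arranged by the choice of $r$.

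(ii) By (i), the kernel of $L$ is $\R\one$, so its range has dimension $n-1$. By
\eqref{eq:sign}, the range does not contain $\one$. Hence
$\R^n=\R\one\oplus\range L$. The conditions on $\xi$ say precisely that
$\xi^\top w$ is the coefficient of $\one$ in this decomposition of $w$.
\end{proof}

\subsection{Multi-Agent Systems with Nonlinear Output}

Agent $i\in[n]$ has a state $x_i$, an input $u_i$ and an output $y_i$ in $\R^p$,
related by
\begin{equation}\label{eq:system}
\dot x_i=u_i,\qquad
y_i=g(x_i)=[g_1(x_{i,1}),\dots,g_p(x_{i,p})]^\top.
\end{equation}

\begin{assumption}\label{ass:g}
There is $h>0$ such that every $g_l\colon\R\to\R$ is continuous, nondecreasing,
and strictly increasing on $[-h,h]$.
\end{assumption}

With $\xi$ from Lemma~\ref{lem:graph}, the weighted average of the initial
states is
\[
\nu=[\nu_1,\dots,\nu_p]^\top=\sum_{i=1}^n\xi_ix_i(0).
\]

\begin{remark}
Assumption~\ref{ass:g} consists of the first two parts of
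\cite[Assumption~1]{yi}. We omit the other three: that $g_l$ vanishes exactly at
$0$, is locally Lipschitz, and has a positive lower bound on its slope in
$[-h,h]$. The consensus values called $\bar x(0)$ and $\nu(0)$ in \cite{yi} both
equal $\nu$. Indeed, their weights are the normalized left null vector of the
Laplacian of the subgraph of roots. No link enters that subgraph, so this
vector, extended by zeros, satisfies the two conditions that determine $\xi$.
\end{remark}

\section{EVENT-TRIGGERED CONTROL}\label{sec:main}

We use the controller of \cite{yi}. Agent $i$ broadcasts its output at times
$0=t^i_1<t^i_2<\cdots$. Put $\hat x_i(t)=x_i(t^i_k)$ for
$t\in[t^i_k,t^i_{k+1})$. The input is
\begin{equation}\label{eq:input}
u_i(t)=-\sum_{j=1}^nL_{ij}\,g(\hat x_j(t)).
\end{equation}
Given any $\alpha_i,\beta_i>0$, let
$\sigma_i(t)=\sqrt{\alpha_i}\,e^{-\beta_it/2}$. The triggering law is
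\begin{equation}\label{eq:trigger}
t^i_{k+1}=\sup\bigl\{r\ge t^i_k:\ \|g(x_i(t^i_k))-g(x_i(t))\|\le\sigma_i(t)
\text{ for all } t\in[t^i_k,r]\bigr\},
\end{equation}
where the value $\infty$ means that agent $i$ does not broadcast again.

A solution is continuous, and affine between consecutive broadcasts in the
network. It is defined on $[0,T)$, where $T$ is the first accumulation point of
the triggering times, or $T=\infty$ if there is none. Absence of Zeno behavior
means $T=\infty$. We use only two consequences of \eqref{eq:trigger}. First, the
error $e_i=g(\hat x_i)-g(x_i)$ satisfies $\|e_i\|\le\sigma_i$. Second, by
continuity, the threshold is attained at each broadcast after the first:
\begin{equation}\label{eq:hit}
\|g(x_i(t^i_k))-g(x_i(t^i_{k+1}))\|=\sigma_i(t^i_{k+1}).
\end{equation}

\subsection{Integrated Outputs}

Throughout this subsection, Assumption~\ref{ass:g} holds and $\mathcal G$ has a
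directed spanning tree. Fix a component $l\in[p]$ and put $c=\nu_l$. By
Lemma~\ref{lem:graph}(ii), we can choose $z(0)\in\R^n$ with
$x_{i,l}(0)=c+(Lz(0))_i$ for all $i$. Define
\[
z_i(t)=z_i(0)+\int_0^t\bigl[g_l(c)-g_l(\hat x_{i,l}(s))\bigr]\,ds.
\]
Since $L\one=0$, equation \eqref{eq:input} gives $(L\dot z)_i=\dot x_{i,l}$
between broadcasts. Therefore
\begin{equation}\label{eq:z}
x_{i,l}=c+(Lz)_i,\qquad \dot z_i=g_l(c)-g_l(x_{i,l})-e_{i,l},
\end{equation}
the first identity holding on $[0,T)$ and the second between broadcasts. Set
\[
E(t)=\int_t^\infty\max_{j}\sigma_j(s)\,ds,\qquad
M(t)=\max z(t)+E(t),\qquad m(t)=\min z(t)-E(t).
\]
Then $|e_{i,l}|\le-\dot E$, and $E(t)$ decreases to $0$ as $t\to\infty$.

\begin{lemma}\label{lem:max}
On $[0,T)$, the function $M$ is nonincreasing and $m$ is nondecreasing.
Moreover, $z$ is bounded, and there is $B>0$ such that every $x_{i,l}$ is
$B$-Lipschitz.
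\end{lemma}

\begin{proof}
Every compact subinterval of $[0,T)$ splits into finitely many intervals on each
of which $z$ is affine and one index $i$ attains $\max z$. There $x_{i,l}\ge c$
by \eqref{eq:sign} and \eqref{eq:z}, so $\dot z_i\le|e_{i,l}|\le-\dot E$. Hence
the continuous function $M$ is nonincreasing. The argument for $m$ is symmetric.
It follows that $m(0)\le z_i(t)\le M(0)$ for all $i$. By \eqref{eq:z} all
$x_{i,l}$ are bounded, and then by \eqref{eq:input} so are their derivatives.
\end{proof}

\begin{lemma}\label{lem:limit}
Suppose $T=\infty$, and let $z(\tau_k)\to w$ for some sequence
$\tau_k\to\infty$. If $-h\le c<h$, then $w$ has no peak. If $-h<c\le h$, then
$w$ has no trough.
\end{lemma}

\begin{proof}
Since $M$ is monotone and $M(\tau_k)\to\max w$, we have $M(t)\to\max w$ as
$t\to\infty$. Let $-h\le c<h$, and suppose that $i$ is a peak of $w$. Put
\[
\delta=\tfrac13(Lw)_i,\qquad \theta=\delta/B,\qquad
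\gamma=g_l(c+\delta)-g_l(c).
\]
All three numbers are positive, the last by Assumption~\ref{ass:g}. By
\eqref{eq:z}, $x_{i,l}(\tau_k)\to c+3\delta$. So for large $k$, the Lipschitz
bound gives $x_{i,l}\ge c+\delta$ on $[\tau_k-\theta,\tau_k]$, and hence
$\dot z_i\le-\gamma-\dot E$ there. Integration yields
\[
z_i(\tau_k)\le z_i(\tau_k-\theta)+E(\tau_k-\theta)-\gamma\theta
\le M(\tau_k-\theta)-\gamma\theta.
\]
Letting $k\to\infty$ gives $\max w\le\max w-\gamma\theta$, a contradiction. The
statement about troughs follows on replacing $x$, $z$, $c$ and $g(s)$ by $-x$,
$-z$, $-c$ and $-g(-s)$.
\end{proof}

\subsection{Strongly Connected Digraphs}

The first theorem contains \cite[Theorem~1]{yi}.

\begin{theorem}\label{thm:strong}
Let Assumption~\ref{ass:g} hold and let $\mathcal G$ be strongly connected. For
the closed loop \eqref{eq:system}--\eqref{eq:trigger},
(i)~no initial state leads to Zeno behavior;
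(ii)~if $|\nu_l|\le h$ for all $l\in[p]$, then $x_i(t)\to\nu$ as $t\to\infty$
for all $i\in[n]$.
\end{theorem}

\begin{proof}
(i) If $T<\infty$, then $t^i_k\uparrow T$ for some agent $i$. By
Lemma~\ref{lem:max}, applied to each component, $x_i$ is Lipschitz on $[0,T)$
and so has a limit at $T$. As $g$ is continuous, the left side of \eqref{eq:hit}
tends to $0$. The right side tends to $\sigma_i(T)>0$, a contradiction.

(ii) Fix $l$, and let $w$ be a limit point of $z(t)$ as $t\to\infty$. Since
$|c|\le h$ and $h>0$, at least one case of Lemma~\ref{lem:limit} applies. So $w$
does not have both a peak and a trough, and Lemma~\ref{lem:graph}(i) shows that
$w$ is constant. Thus $z$ is bounded and $Lw=0$ at each of its limit points.
Hence $Lz(t)\to0$, which by \eqref{eq:z} means that $x_{i,l}(t)\to\nu_l$ for all
$i$.
\end{proof}

\subsection{Directed Spanning Trees}

The second theorem contains \cite[Theorem~2]{yi}.

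\begin{theorem}\label{thm:tree}
Let Assumption~\ref{ass:g} hold and let $\mathcal G$ have a directed spanning
tree. For the closed loop \eqref{eq:system}--\eqref{eq:trigger},
(i)~no initial state leads to Zeno behavior;
(ii)~if $|\nu_l|<h$ for all $l\in[p]$, then $x_i(t)\to\nu$ as $t\to\infty$ for
all $i\in[n]$.
\end{theorem}

\begin{proof}
(i) The proof of Theorem~\ref{thm:strong}(i) used the graph only through
Lemma~\ref{lem:max}, so it applies unchanged.

(ii) Fix $l$. Now both cases of Lemma~\ref{lem:limit} apply, so a limit point of
$z$ has neither a peak nor a trough. It is constant by Lemma~\ref{lem:graph}(i).
As $z$ is bounded, $Lz(t)\to0$, and so $x_{i,l}(t)\to\nu_l$ for all $i$.
\end{proof}

\begin{remark}
The exponential form of the thresholds plays no role. The same proofs work for
any continuous, positive and integrable functions $\sigma_i$ on $[0,\infty)$.
\end{remark}

\section{EXAMPLES}\label{sec:examples}

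The following examples can be computed exactly. Let $p=h=1$, let
$g(s)=\max\{-1,\min\{s,1\}\}$, and let $\mathcal G$ be the path $1\to2\to3$ with
unit weights, so that $\nu=x_1(0)$.

The first example shows why we work with $z$. Take $x(0)=[0,2,3]^\top$ and
$z(0)=[0,2,5]^\top$. For $0\le t\le1$ the outputs do not change, and
\[
x(t)=[0,\ 2-t,\ 3]^\top,\qquad z(t)=[0,\ 2-t,\ 5-t]^\top.
\]
Agent $3$ is a peak of both vectors. Its state does not move, because saturation
hides the difference between $x_2$ and $x_3$. But $z_3$ decreases at unit speed,
because \eqref{eq:z} compares the output of agent $3$ with $g(\nu)$.

Next, take $x(0)=[1,2,3]^\top$, so that $\nu=h$. All outputs equal $1$ and no
agent ever moves. Hence the strict inequality in Theorem~\ref{thm:tree} cannot
be relaxed. Finally, add a link $3\to1$ of unit weight and take
$x(0)=[1,1,1+3\eta]^\top$ with $\eta>0$. The digraph is strongly connected,
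$\nu=h+\eta$, and again no agent moves. Hence the bound $h$ in
Theorem~\ref{thm:strong} cannot be increased.

\section{CONCLUSION}\label{sec:conclusion}

Both theorems of \cite{yi} follow from a maximum principle for the integrated
outputs, under Assumption~\ref{ass:g} in place of the original conditions on
$g$. The proof also explains why their conditions on $\nu$ differ. On a strongly
connected digraph it is enough to exclude either peaks or troughs, so $g_l$ need
only be strictly increasing on one side of $\nu_l$. With only a spanning tree,
both must be excluded.

\begin{thebibliography}{99}

\bibitem{lim}
Y.-H. Lim and H.-S. Ahn, ``Consensus with output saturations,''
arXiv:1606.05980, 2016.

\bibitem{wei-quant}
J. Wei, X. Yi, H. Sandberg, and K. H. Johansson, ``Nonlinear consensus protocols
with applications to quantized systems,'' arXiv:1604.03592, 2016.

\bibitem{moreau}
L. Moreau, ``Stability of continuous-time distributed consensus algorithms,'' in
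\emph{Proc. IEEE Conference on Decision and Control}, 2004.

\bibitem{lin}
Z. Lin, B. Francis, and M. Maggiore, ``State agreement for continuous-time
coupled nonlinear systems,'' \emph{SIAM Journal on Control and Optimization},
vol.~46, 2007.

\bibitem{wei-sign}
J. Wei, A. R. F. Everts, M. K. Camlibel, and A. J. van der Schaft, ``Consensus
dynamics with arbitrary sign-preserving nonlinearities,'' \emph{Automatica},
vol.~83, 2017; arXiv:1508.02080.

\bibitem{dimarogonas}
D. V. Dimarogonas, E. Frazzoli, and K. H. Johansson, ``Distributed
event-triggered control for multi-agent systems,'' \emph{IEEE Transactions on
Automatic Control}, vol.~57, 2012.

\bibitem{seyboth}
G. S. Seyboth, D. V. Dimarogonas, and K. H. Johansson, ``Event-based
broadcasting for multi-agent average consensus,'' \emph{Automatica}, vol.~49,
2013.

\bibitem{yi}
X. Yi, S. Zhang, T. Yang, J. Wu, and K. H. Johansson, ``Event-triggered control
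for consensus of multi-agent systems with nonlinear output and directed
topologies,'' arXiv:1904.07022, 2019.

\bibitem{vazquez}
J. L. V\'azquez, \emph{The Porous Medium Equation: Mathematical Theory}. Oxford
University Press, 2007.

\bibitem{shi}
G. Shi and K. H. Johansson, ``Multi-agent robust consensus: Convergence analysis
and application,'' arXiv:1108.3226, 2011.

\bibitem{khalil}
H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.

\end{thebibliography}

\end{document}
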